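# Finite size effects. The holes in the averaged eigenvalue density of random sign symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged eigenvalue density of $N\times N$ symmetric matrices with zero diagonal and random entries $\pm1/\sqrt N$ is a finite sum of delta peaks. A smooth density, to whatever order in $1/N$, cannot describe an interval which contains no peak. The size of these holes inside the band $[-2,2]$ is estimated here for large $N$. The widest hole has width $N^{-\Theta(N)}$. A typical point is far closer to a peak: outside a set of measure $\exp(-N^{1/3})$, the distance lies between $2^{-N^2/2}$ and $\exp(-N^2/\ln^{75}N)$. The peaks thus fill the band as finely as their number allows, up to a power of $\ln N$ in the exponent. The upper bounds come from constructing sign matrices with an eigenvalue close to a prescribed number. The results concern the positions of the peaks, not their weights.

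## I. Introduction

Random sign symmetric matrices were among the first for which the semicircle law was obtained [1]. Dhesi and Ausloos [2] examined how their averaged eigenvalue density (AED) passes from two delta functions at $N=2$ to the semicircle, and calculated a $1/N$ correction by the replica method. Forrester and Trinh [3] pointed out that this correction disagrees with the exact moments. The correct one follows from Refs. [4,5]. Nothing below depends on its value.

How far can a smooth description be pushed? For Hermitian matrices with a smooth entry law, the mean density follows the semicircle on arbitrarily short intervals [6]. For signs this is impossible, because the AED has finitely many peaks. One should then ask on which scale the holes between them appear.

Let $S$ be an $N\times N$ symmetric matrix with zero diagonal and entries $\pm1$ elsewhere. The AED is supported on the set of all eigenvalues of all the matrices $S/\sqrt N$. Call $d_N(\lambda)$ the distance from $\lambda$ to this set.

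**Theorem 1.** *For all large $N$,*

$$\tfrac12(5N)^{-(N+1)/2}\le \max_{|\lambda|\le2}d_N(\lambda)\le N^{-N/19}. \tag{1}$$

**Theorem 2.** *For all large $N$, and all $\lambda\in[-2,2]$ outside a set of Lebesgue measure at most $\exp(-N^{1/3})$,*

$$2^{-N^2/2}\le d_N(\lambda)\le\exp\left(-N^2/\ln^{75}N\right). \tag{2}$$

By the Borel–Cantelli lemma, $\ln\ln(1/d_N(\lambda))/\ln N\to2$ for almost every $\lambda$ in the band. For the widest hole the corresponding limit is $1$.

The closest earlier results concern graphs and integer matrices. Every totally real algebraic integer is an eigenvalue of a graph [7], and even of a tree [8]. Shearer [9] approximated every real number above $(2+\sqrt5)^{1/2}$ by eigenvalues of trees, using a greedy continued fraction. There are only exponentially many trees of given size, so trees cannot reach the precision of Eq. (1). The scale $N^{-N/2}$ occurs in the ill-conditioned sign matrices of Alon and Vu [10], which concern the single point $0$.

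Abrams, Landau, Pommersheim and Srivastava [11] found non-symmetric $0,1$ matrices with two eigenvalues at distance $2^{-cN^2}$. They asked how large the set of eigenvalues of bounded integer matrices is, in particular in the symmetric case. Recently Xiang [12] proved that almost all graphs are determined by their generalized spectrum. This gives $2^{cN^2}$ different graph spectra, but does not say where the eigenvalues lie. We know of no earlier super-exponential upper bound on $d_N$ which holds at all, or at most, points of the band.

The paper is organized as follows. Section II gives the lower bounds, which are elementary. Section III sets up rules for combining self-energies. Section IV proves Theorem 1. In Section V a perturbation method turns a large, arbitrarily placed set of self-energies into one which fills an interval. Theorem 2 follows in Section VI. Comments and conclusions are found in Sections VII and VIII, and two auxiliary facts in the Appendices.

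Throughout, $N$ is large, $\ell=\ln N$, and all implied constants are absolute.

## II. Random sign symmetric matrix ensemble: lower bounds

Let $m$ be an integer with $|m|\le2\sqrt N$. The product of the nonzero eigenvalues of $S-m$ is a nonzero integer. The sum of their squares is $N(N-1)+Nm^2\le5N^2$. Let $\delta$ be the smallest of their moduli, and let $j<N$ be the number of remaining nonzero eigenvalues. If $j=0$ then $\delta\ge1$. Otherwise the inequality of the means gives

$$1\le\delta\,(5N^2/j)^{j/2}\le\delta\,(5N)^{N/2}.$$

Hence no $S$ has an eigenvalue in $(m,\,m+(5N)^{-N/2})$. There is a hole next to every point $m/\sqrt N$ of the band, and the lower bound in Eq. (1) follows.

Next, conjugation by a diagonal sign matrix makes the off-diagonal entries of the first row equal to $+1$. The AED therefore has at most $N2^{(N-1)(N-2)/2}$ peaks. The points within $2^{-N^2/2}$ of a peak have measure at most $4N\,2^{-3N/2}$. This gives the lower bound in Eq. (2).

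## III. Self-energy technique

Since $d_N$ is even, take $0\le\lambda\le2$ and put

$$x=\frac{\lambda\sqrt N+1}{2},\qquad w=\lceil x\rceil,\qquad \xi=\frac xw .$$

Then $\frac12\le x\le w\le2\sqrt N$ and $\frac12\le\xi\le1$. We assume that $x$ is transcendental, so that it is not an eigenvalue of any integer matrix. This is harmless: $d_N$ is continuous, and the algebraic numbers have measure zero.

A *cluster* with $n$ sites is a pair $(\Gamma,b)$. Here $\Gamma$ is a symmetric $n\times n$ matrix with zero diagonal and entries $0,\pm1$, and $b\in\{0,\pm1\}^n$. Its *self-energy* is

$$g=b^T(x-\Gamma)^{-1}b .$$

Let $\mathcal V(n)$ be the set of self-energies of clusters with at most $n$ sites. A set is called *$\delta$-dense in an interval* if every point of the interval lies within $\delta$ of the set.

### A. Four rules

**Sums.** Self-energies add under disjoint union. Thus $\mathcal V(n)+\mathcal V(n')\subset\mathcal V(n+n')$.

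**Shifts.** *For every real $\gamma$, some cluster with $O(x(1+|\gamma|))$ sites has its self-energy in $[\gamma,\gamma+1/x]$.*

Indeed, take the complete bipartite graph with $v=\lceil2x\rceil$ sites on each side, and let $b$ be the indicator of one side. Its self-energy is $vx/(x^2-v^2)\in[-\frac23,-\frac4{15}]$. Add copies until the total is below $\gamma$. Then add isolated sites, each of which contributes $1/x$.

**Refinement.** *Let $\mathcal V(n)$ be $\delta$-dense in $I$. Let $\mathcal V(n')$ be $\delta'$-dense in an interval $I'$ with midpoint $c$ and length $|I'|\ge2\delta$. Then $\mathcal V(n+n')$ is $\delta'$-dense in $I+c$.*

Indeed, given $\zeta\in I$, choose $g\in\mathcal V(n)$ within $\delta$ of $\zeta$, and then approximate $\zeta+c-g\in I'$.

**Networks.** Take clusters $(\Gamma_e,b_e)$ with self-energies $g_e$, and vectors $c_e\in\{0,\pm1\}^{m+1}$ indexed by *nodes* $0,\dots,m$. Each node $i\ge1$ consists of $w$ new sites, each joined to $\Gamma_e$ by the vector $c_{e,i}b_e$. Node $0$ has no sites. It specifies the new vector $b$, which equals $c_{e,0}b_e$ on $\Gamma_e$ and vanishes on the new sites. Write

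$$\Sigma=\sum_e g_e\,c_ec_e^T=\begin{pmatrix}\Sigma_{00}&y^T\\ y&\Sigma'\end{pmatrix}.$$

The resulting cluster has self-energy

$$g=\Sigma_{00}+y^T(\xi-\Sigma')^{-1}y. \tag{3}$$

To see this, solve $(x-\Gamma)\phi=b$. Let $V_i$ be the sum of $\phi$ over node $i$, and put $V_0=1$. On $\Gamma_e$ one has $\phi=(c_e\cdot V)(x-\Gamma_e)^{-1}b_e$. The equations at the nodes become $\xi V_i=(\Sigma V)_i$, and $g=(\Sigma V)_0$. Elimination gives Eq. (3).

Similarly, join one node to a cluster of self-energy $g$, and let the new $b$ be the indicator of that node. The new self-energy is $1/(\xi-g)$.

### B. From a self-energy to a peak

**Lemma 1.** *Suppose that $\mathcal V(n)$ is $\delta$-dense in $[\gamma,\gamma+1/x]$, with $n\le0.49N$ and $x|\gamma|\le N/\ell$. Then $d_N(\lambda)\le4\delta$.*

*Proof.* A shift with $o(N)$ sites gives a cluster $(\Gamma,b)$ with $|g-\xi|\le\delta$. Join $w$ new sites to it by $b$, and call the new matrix $\Gamma'$. The vector $\phi=(\mathbf 1_w,\ w(x-\Gamma)^{-1}b)$ satisfies

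$$(x-\Gamma')\phi=\big((x-wg)\mathbf 1_w,\ 0\big).$$

Thus $\Gamma'$ has an eigenvalue $\mu$ within $w\delta$ of $x$. Its order is at most $N/2$.

Replace each site by a pair of sites, with the following $2\times2$ blocks:

$$\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{if } i=j,\qquad \Gamma'_{ij}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\ \text{if }\Gamma'_{ij}\ne0,\qquad \begin{pmatrix}1&1\\1&1\end{pmatrix}\ \text{otherwise}.$$

Complete this to an $N\times N$ matrix $S$ with off-diagonal entries $+1$ and zero diagonal. If $\Gamma'v=\mu v$, then $v\otimes(1,-1)$, extended by zeros, is an eigenvector of $S$ with eigenvalue $2\mu-1$. This eigenvalue lies within $2w\delta\le4\sqrt N\delta$ of $\lambda\sqrt N$. ∎

## IV. The widest hole

Following the idea of Ref. [9], we expand the target in a continued fraction. To gain a power of $N$ per level, the digits must be as large as a power of $N$. In a tree, a digit $t$ would cost $t$ sites. Orthogonal sign vectors allow different levels to share these sites.

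For each integer $t\ge1$ there is a symmetric matrix $W_t$ with entries $0,\pm1$, order at most $t^2$, and $W_t^2=t$. It is obtained from $W_1=(1)$ by the classical doublings

$$W_{2t}=\begin{pmatrix}W_t&W_t\\W_t&-W_t\end{pmatrix},\qquad W_{2t+1}=\begin{pmatrix}W_{2t}&1\\1&-W_{2t}\end{pmatrix},$$

where $1$ is an identity matrix. If $t$ is a power of two, the order is $t$.

Put $h=\lfloor N^{1/3}/\ell\rfloor$ and $Z=\max(x^2,h)$. Let $s$ be the power of two in $[10Z/\sqrt h,\,20Z/\sqrt h)$. Put $t_0=h$ if $x^2\ge4h$, and $t_0=5h$ otherwise. The *digits* are the integers $t_0\le t<t_0+h$.

Given digits $t_1,\dots,t_m$, choose mutually orthogonal vectors $r_0,\dots,r_m,u_1,\dots,u_m$ with entries $0,\pm1$, such that $|r_j|^2=s$ and $|u_j|^2=t_j$. They are taken among the rows of direct sums of the matrices $W_t$. We use three disjoint groups of coordinates: one for the $u_j$, one for the $r_j$ with even $j$, and one for the $r_j$ with odd $j$. In each group, at most one block of each type is partly unused. Hence $2m+O(s+h^3)=2m+o(N)$ coordinates suffice.

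Regard these coordinates as sites. Add $m$ further sites, and join the $j$-th to them by $r_{j-1}+u_j+r_j$, whose entries are $0,\pm1$. Take $b=r_0$. If $B$ has these $m$ joining vectors as columns, then

$$g=x^{-1}\,r_0^T\big[1+B(x^2-B^TB)^{-1}B^T\big]r_0 .$$

The matrix $B^TB$ is tridiagonal, with diagonal entries $2s+t_j$ and off-diagonal entries $s$. Also $B^Tr_0=(s,0,\dots,0)^T$. Therefore

$$xg=s+f_{t_1}\circ\cdots\circ f_{t_m}(0),\qquad f_t(z)=\frac{s^2}{x^2-2s-t-z}. \tag{4}$$

For real $t\in[t_0,t_0+h]$ and $|z|\le Z/100$, the denominator has modulus between $Z/5$ and $7Z$. Consequently

$$|f_t(z)|\le2000Z/h,\qquad 2/h\le f_t'(z)\le10^4/h .$$

Each $f_t$ is thus a contraction of $[-Z/100,Z/100]$. Let $z_*$ be the fixed point of $f_{t_0}$, and put $I=[z_*,z_*+1]$. Since $f_t(z)$ depends only on $t+z$, the images $f_t(I)$ for the $h$ digits are adjacent intervals. They start at $z_*$ and have total length at least $2$, so they cover $I$.

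Every point of $I$ is therefore $f_{t_1}\circ\cdots\circ f_{t_m}(z)$ for some digits and some $z\in I$. Replacing $z$ by $0$ and using Eq. (4), we find that

$$\mathcal V(3m+o(N))\ \text{ is }\ N(10^4/h)^m\text{-dense in }[\gamma,\gamma+1/x], \tag{5}$$

where $\gamma=(s+z_*)/x$. Note that $x|\gamma|\le2s=O(N^{5/6}\ell)$.

Take $m=\lfloor0.16N\rfloor$. Lemma 1 gives $d_N(\lambda)\le N^{-(0.16/3-o(1))N}\le N^{-N/19}$. This proves Theorem 1. ∎

## V. Perturbation method

The construction above offers only $N^{O(N)}$ choices, so Theorem 2 needs dense clusters. These have very many self-energies, but we have no control over their positions. We shall show that a few of them, combined in a weakly coupled network, nevertheless fill an interval.

Let $N^{1/3}\le n\le N/2$. Call $x$ *$n$-good* if

$$|R(x)|\ge N^{-60n^2} \tag{6}$$

for every nonzero integer polynomial $R$ of degree at most $2n$ with $|R|\le N^{3n}$ on the unit circle. Put $\sigma=N^{-62n^2}$.

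**Proposition.** *Let $x$ be $n$-good, and let $J=\lceil\ell^{17}\rceil$. There are intervals $I_0,\dots,I_J\subset[-5,5]$ such that $\mathcal V(O(\ell^{25}(n+w)))$ is $\sigma^3|I_j|$-dense in each $I_j$, and*

$$|I_0|\ge e^{-n^2\ell^{12}},\qquad |I_{j+1}|\ge2\sigma^3|I_j|,\qquad |I_J|\le e^{-4n^2\ell^{12}}. \tag{7}$$

The rest of this section is its proof.

### A. Separated self-energies

By Appendix A, graphs on $n$ vertices give at least $\exp(cn^2/\ell^4)$ different rational functions

$$b^T(z-\Gamma)^{-1}b=P(z)/\chi(z),\qquad \chi(z)=\det(z-\Gamma),$$

with an absolute $c>0$. Both $|P|$ and $|\chi|$ are at most $n^n$ on the unit circle, and at most $N^n$ at $z=x$.

For two different functions, Eq. (6) applies to $R=P_1\chi_2-P_2\chi_1$. Their values $g$ at $x$ thus differ by at least $N^{-61n^2}$. The same holds for their values $1/(\xi-g)=\chi/(\xi\chi-P)$. For each function, $g$ or $1/(\xi-g)$ lies in $[-2,2]$. Keeping the more frequent case, we obtain

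$$\mathcal A\subset\mathcal V(n+w)\cap[-2,2],\qquad M=|\mathcal A|\ge\tfrac12\exp(cn^2/\ell^4),$$

with points at least $N^{-61n^2}$ apart. Define

$$k=\left\lceil\frac{80\ln(1/\sigma)}{\ln M}\right\rceil=O(\ell^5),\qquad\text{so that}\quad M^{-k}\le\sigma^{80}.$$

### B. Attenuation

Choose $g_1,g_2\in\mathcal A$ whose difference $\eta$ lies in $[\sigma,\,4/(M-1)]$. Form a network with nodes $0$ and $1$. Attach $g_1$ with the vector $(1,1)$ and $g_2$ with the vector $(1,-1)$. To node $1$ alone, attach a fixed shift and a cluster of self-energy $a$. By Eq. (3) the result is

$$T(a)=g_1+g_2+\frac{\eta^2}{\beta_0-a},$$

where the shift is chosen so that $6\le\beta_0\le8$. Each application of $T$ costs $O(n+w)$ sites.

The map $T$ sends $[-5,5]$ into itself. On this interval,

$$\sigma^2/169\le T'\le1/M,\qquad |(\ln T')'|\le2. \tag{8}$$

The successive images of $[-5,5]$ have total length at most $20$. Hence, for every $j$, the derivative of the iterate $T^j$ varies by a factor of at most $e^{40}$.

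Apply $T$ repeatedly to $\mathcal A$ until the diameter $\epsilon$ of the image is first at most $\sigma^{4k+10}$. This takes $O(k^2)$ steps, and $\epsilon\ge\sigma^{4k+13}$. The image has the form

$$a_0+\epsilon U\subset\mathcal V(O(k^2(n+w))). \tag{9}$$

Here $U\subset[0,1]$ contains $0$ and $1$, and consists of $M$ points at least $\sigma$ apart.

### C. Weights which fill an interval

**Lemma 2.** *There are $\theta_1,\dots,\theta_k\in[0,1]$ such that the sums $\sum_i\theta_iu_i$, with $u_i\in U$, are $\sigma^9$-dense in some interval of length $\sigma^5$.*

*Proof.* We average over the weights, as in the proofs of projection theorems [13]. Let the $\theta_i$ be independent and uniform on $[0,1]$. Put $\varphi(t)=M^{-1}\sum_{u\in U}e^{itu}$. For $|t|\ge\tau:=M/\sigma$,

$$\big\langle|\varphi(\theta t)|^2\big\rangle=\frac1{M^2}\sum_{u,u'}\frac{\sin t(u-u')}{t(u-u')}\le\frac1M+\frac1{|t|\sigma}\le\frac2M .$$

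For fixed weights, take the law of $\sum\theta_iu_i$ with independent uniform $u_i\in U$. Let $f$ be its convolution with the triangular probability density on $[-\sigma^9,\sigma^9]$. The Fourier transform of that density is nonnegative and has integral $2\pi\sigma^{-9}$.

Split the Fourier integral for $f$ at $|t|=\tau$, so that $f=f_<+f_>$. Then

$$\big\langle\sup|f_>|\big\rangle\le\sigma^{-9}(2/M)^{k/2}\le\sigma^{-9}M^{-k/4}\le\sigma^{11}.$$

Fix weights with $\sup|f_>|\le\sigma^{11}$. Since $M\le2/\sigma$, we also have $|f_<'|\le\tau^2/2\pi\le\sigma^{-4}$.

As $f$ is a probability density on $[-1,k+1]$, it is at least $1/(k+2)$ at some point. Within $\sigma^5$ of that point,

$$f\ge\frac1{k+2}-\sigma-2\sigma^{11}>0 .$$

Every point with $f>0$ lies within $\sigma^9$ of one of the sums. ∎

### D. Computing the weights from $U$

Let $D=U-U$. A *diagram* has nodes in layers $0,\dots,r$, with a single node in layer $0$. Its edges join consecutive layers and carry weights in $D$. Parallel edges are allowed. The *amplitude* of a node is the sum, over all forward paths from layer $0$ to that node, of the product of the edge weights.

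**Lemma 3.** *There is a diagram with $r\le2k$, at most $2k$ nodes per layer, $O(k)$ edges at each node and at most four at layer $0$, with the following property. Some $k$ nodes of the last layer have amplitudes $\Pi q_1,\dots,\Pi q_k$, where*

$$|q_i-\sqrt{\theta_i}|\le2\sigma^9,\qquad \sigma^r\le|\Pi|\le2^r .$$

*Proof.* We use the ratio sets of Edgar and Miller [14], with the alternative between density and a gap used by Guth, Katz and Zahl [15].

Start from $\mu_1=1$. Given $\mu_1,\dots,\mu_j$, let

$$Q_j=\Big\{\frac1d\sum_{i\le j}d_i\mu_i:\ d_i\in D,\ d\in D\setminus\{0\}\Big\}.$$

Suppose that there are $q\in Q_j\cap[-1,2]$ and $e\in\{0,1\}$ such that $(q+e)/2$ is farther than $\sigma^9$ from $Q_j$. Then put $\mu_{j+1}=(q+e)/2$. Otherwise stop.

By induction, the $M^j$ sums $\sum_{i\le j}\mu_iu_i$, with $u_i\in U$, are at least $\sigma^{10}$ apart. Indeed, if two tuples of length $j+1$ differ by $d\neq0$ in the last entry, their sums differ by $d(\mu_{j+1}-q')$ for some $q'\in Q_j$. The sums lie in an interval of length $2j$. Since $M^k\ge\sigma^{-80}$, the procedure stops at some $j<k$.

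For this $j$, let $\Delta$ be the largest distance from a point of $[0,1]$ to $Q_j$. As $0,1\in Q_j$, we have $\Delta\le\frac12$. Any $\theta\in[0,1]$ equals $(\theta'+e)/2$ for some $\theta'\in[0,1]$ and $e\in\{0,1\}$. Approximating $\theta'$ in $Q_j$ and using the stopping rule gives $\Delta\le\Delta/2+\sigma^9$. Thus $\Delta\le2\sigma^9$, and we can choose $q_1,\dots,q_k$ in $Q_j$.

Now build the list $\mu_1,\dots,\mu_j,q_1,\dots,q_k$ by appending one entry per layer. The amplitudes in each layer will equal the current list times a common factor.

- To append $\mu=\frac12(e+d^{-1}\sum d_i\mu_i)$, carry each old entry forward by two edges of weight $d$. Feed the new node by an edge $d_i$ from each $\mu_i$, and by an edge $ed$ from $\mu_1$.
- To append $q=d^{-1}\sum d_i\mu_i$, carry each old entry forward by one edge of weight $d$. Feed the new node by the edges $d_i$.

At each layer the common factor is multiplied by $2d$ or $d$, and $\sigma\le|d|\le1$. ∎

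### E. The network

We turn the diagram into a network, with the node of layer $0$ as node $0$.

For an edge of weight $u-u'$, attach two clusters from Eq. (9) to its ends. The cluster $a_0+\epsilon u$ is attached with signs $(+,+)$, and the cluster $a_0+\epsilon u'$ with signs $(+,-)$. Their total contribution to the off-diagonal entry of $\Sigma$ is exactly $\epsilon(u-u')$.

To the $i$-th of the $k$ distinguished nodes, attach one more cluster $a_0+\epsilon u_i$. The numbers $u_1,\dots,u_k\in U$ are the only variables.

Add copies of the cluster $a_0$ until all nodes other than $0$ carry the same number $p=O(k)$ of clusters. Finally attach the same shift $\gamma_0$ to each of these nodes, chosen so that

$$\beta=\xi-pa_0-\gamma_0\in[1,3].$$

The network has $O(k^2)$ nodes and $O(k^3)$ clusters, hence $O(k^5(n+w))$ sites.

In the notation of Eq. (3),

$$\xi-\Sigma'=\beta-\epsilon E-\epsilon Y,\qquad y=\epsilon v .$$

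The matrix $Y$ is diagonal, with entries $u_i$ at the distinguished nodes and zero elsewhere. The matrix $E$ is fixed, its off-diagonal entries are the summed edge weights, and $\|E\|\le2p\le1/\sigma$. The fixed vector $v$ is supported on layer $1$, and $\|v\|\le4$.

Expand $\psi=(\beta-\epsilon E)^{-1}y$ in powers of $\epsilon E$. The first term to reach layer $r$ is the one containing $E^{r-1}$, and only forward paths contribute to it. At the $i$-th distinguished node, therefore,

$$\psi_i=(\epsilon/\beta)^r\big[\Pi q_i+O(\epsilon\sigma^{-r})\big]=(\epsilon/\beta)^r\,\Pi\,\big[q_i+O(\sigma^{10})\big].$$

The last step uses $|\Pi|\ge\sigma^r$, $r\le2k$ and $\epsilon\le\sigma^{4k+10}$.

Let $F(u)$ be the self-energy of the network. The resolvent identity, used twice, gives

$$F(u)-F(0)=\epsilon\,\psi^TY\psi+\epsilon^2\,(Y\psi)^T(\beta-\epsilon E-\epsilon Y)^{-1}(Y\psi).$$

The last term has modulus at most $2\epsilon^2\sum_{i\le k}\psi_i^2$. Hence, uniformly in $u$,

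$$F(u)=F(0)+\kappa\Big[\sum_i\theta_iu_i+O(k\sigma^9)\Big],\qquad \kappa=\epsilon(\epsilon/\beta)^{2r}\Pi^2. \tag{10}$$

Here $\sigma^{O(k^2)}\le\kappa\le\sigma$. Moreover $F(0)=O(1)$, since at most eight clusters meet node $0$. One further shift puts all the values $F(u)$ in $[-3,3]$.

By Lemma 2 and Eq. (10), these values are $O(k\sigma^4|I_0|)$-dense in an interval $I_0\subset[-4,4]$ of length

$$|I_0|=\kappa\sigma^5\ge\exp(-O(n^2\ell^{11})).$$

Put $I_j=T^j(I_0)$. The derivative of $T^j$ varies by a bounded factor, so the values $T^j(F(u))$ are $\sigma^3|I_j|$-dense in $I_j$. For $j\le J$ they need $O((k^5+J)(n+w))=O(\ell^{25}(n+w))$ sites.

By Eq. (8), $|I_{j+1}|\ge\sigma^2|I_j|/169$ and $|I_J|\le M^{-J}$. These bounds give Eq. (7), and the Proposition is proved. ∎

## VI. The typical hole

Let $n$ run over the powers of two between $N^{1/3}$ and $N/\ell^{43}$. Suppose that $x$ is $n$-good for all of them. By Appendix B, this excludes a set of $x$ of measure at most $2N^{-N^{1/3}}$.

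Start from Eq. (5) with $m=\lfloor N/12\rfloor$. It gives precision $e^{-N}$ on an interval of length $1/x$, using $N/4+o(N)$ sites. Now apply the refinement rule with the intervals $I_0,\dots,I_J$ for the smallest $n$, then with those for $2n$, and so on.

Each interval is at least twice as long as the precision reached before it:

- For the very first interval, $e^{-n^2\ell^{12}}\ge2e^{-N}$, because $n\le2N^{1/3}$.
- Within one value of $n$, this is the middle inequality of Eq. (7).
- In passing from $n$ to $2n$, it follows from the two outer inequalities of Eq. (7).

The number of added sites is

$$\sum_nO(\ell^{42}(n+w))=O(N/\ell).$$

There are $O(\ell^{18})$ intervals, all in $[-5,5]$, so the original interval is displaced by $O(\ell^{18})$. Both size conditions of Lemma 1 hold.

The last $n$ is at least $N/(2\ell^{43})$, so the final precision is at most

$$e^{-4n^2\ell^{12}}\le\exp(-N^2/\ell^{74}).$$

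Lemma 1 yields the upper bound in Eq. (2). The excluded values of $\pm\lambda$, together with those excluded in Section II, have measure less than $\exp(-N^{1/3})$. This proves Theorem 2. ∎

## VII. Comments

Consider any improvement of the formula of Ref. [2] by a positive density. Its ratio to the true AED cannot stay bounded on all intervals of length $(5N)^{-(N+1)/2}$. Nor can it stay bounded on most intervals of length $2^{-N^2/2}$. The two constructions show that empty intervals give no substantially stronger obstruction, up to a constant in the first exponent and a power of $\ln N$ in the second.

We do not claim that the smooth formula holds down to these scales, since the weights of the peaks are not controlled. For instance, two sites with the same couplings to all other sites produce peaks at $\pm1/\sqrt N$ whose weight is only exponentially small.

The constant $1/19$ and the power $75$ have not been optimized. The hypothesis of goodness, however, cannot simply be dropped from the Proposition: the upper bound in Eq. (2) would then hold everywhere, contrary to Section II.

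The constructions also apply to ordinary graphs. In Lemma 1, replace the entries $+1$, $-1$ and $0$ of $\Gamma'$ by the $2\times2$ identity, exchange and zero matrices. This gives an adjacency matrix with the eigenvalue $\mu$. Eigenvalues of $N$-vertex graphs thus approximate all $x\in[\frac12,\sqrt N]$ to within $\sqrt N$ times the upper bound in Eq. (1), and most such $x$ to within $\sqrt N$ times the upper bound in Eq. (2).

## VIII. Conclusions

For large $N$, the support of the random sign AED shows two very different scales inside the band. The widest holes have width $N^{-\Theta(N)}$, and holes of this order occur next to each point $m/\sqrt N$. At almost every energy, the nearest peak lies at distance $\exp(-N^{2-o(1)})$.

Two questions are left open. Is the widest hole of width $N^{-(1/2+o(1))N}$? Can the logarithms be removed from Eq. (2)? It would also be of interest to extend Section V to asymmetric sign matrices, whose eigenvalues fill a region of the plane.

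## Appendix A. The number of self-energy functions

*For large $n$ there are at least $\exp(cn^2/\ln^4n)$ different functions $b^T(z-A)^{-1}b$, with $A$ an $n\times n$ adjacency matrix and $b\in\{0,\pm1\}^n$.*

A stronger count follows from Refs. [12,16]. We include a short proof of this weaker one for completeness. Its last step is the walk-matrix argument of Wang and Xu [17].

We use Theorem 1.4 of O'Rourke and Touri [16]. It states that, for a uniformly random graph on $m$ vertices and any fixed $a>0$, the vectors $\mathbf 1,A\mathbf 1,\dots,A^{m-1}\mathbf 1$ are linearly independent with probability $1-O_a(m^{-a})$. In that case the spectrum is simple.

**Step 1: eigenspaces modulo primes are small.** Reveal a random graph one vertex at a time, obtaining matrices $A_m$ for $\lfloor n/2\rfloor\le m\le n$. With probability $1-o(1)$, all of them have the property just quoted.

If $A_m$ has simple spectrum, its discriminant is a nonzero integer of modulus at most $(2n)^{n^2}$. There are then at most $n^4$ pairs $(p,\alpha)$ such that $\alpha\in\overline{\mathbb F}_p$ is a repeated eigenvalue modulo the prime $p$.

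Put $r=\lceil6\log_2n\rceil$, and suppose that an eigenspace has dimension at least $r$. The next column is orthogonal to it with probability at most $2^{-r}$, since orthogonality determines $r$ coordinates from the others. If the column is not orthogonal, every new eigenvector has last coordinate zero, and the dimension drops by one. In any case a dimension rises by at most one.

A union bound costs $n^52^{-r}=o(1)$. So, with probability $1-o(1)$, the largest dimension $c_m$ over all $(p,\alpha)$ satisfies $c_{m+1}\le\max(c_m-1,r)$ at every step. Since $c_{\lfloor n/2\rfloor}\le n/2$, we get $c_n\le r$.

**Step 2: few vectors generate the lattice.** Take such an $A=A_n$. View $\mathbb Z^n$ as a module over $\mathcal R=\mathbb Z[z]$, with $z$ acting as $A$. By Hadamard's inequality, $\mathbb Z^n/\mathcal R\mathbf 1$ has order $\exp(O(n^2\ln n))$.

Any finite quotient $X$ of $\mathbb Z^n$ is the direct sum of its localizations $X_{\mathfrak m}$ at maximal ideals. By Step 1 and Nakayama's lemma, each $X_{\mathfrak m}$ is generated by at most $r$ coordinate vectors. One of them, $e$, therefore satisfies $\ln|(\mathcal Re)_{\mathfrak m}|\ge r^{-1}\ln|X_{\mathfrak m}|$.

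Pair the $0,1$ vectors as $b,\ b+e$. Since $\mathcal Re\subset\mathcal Rb+\mathcal R(b+e)$, the average of $\ln|(\mathcal Rb)_{\mathfrak m}|$ over $b\in\{0,1\}^n$ is at least $(2r)^{-1}\ln|X_{\mathfrak m}|$. Summing over $\mathfrak m$, we find a $b$ with

$$\ln|X/\mathcal Rb|\le\Big(1-\frac1{2r}\Big)\ln|X| .$$

By iteration, $K=O(\ln^2n)$ vectors $b_1,\dots,b_K\in\{0,1\}^n$ generate $\mathbb Z^n$ over $\mathcal R$.

**Step 3: counting.** The functions attached to the vectors $b_i$ and $b_i-b_j$ determine all inner products between the vectors $A^ab_i$, $a\ge0$. Suppose that two such graphs have the same list of functions. Then $A^ab_i\mapsto A'^ab'_i$ defines an isometry of $\mathbb Z^n$ onto itself which conjugates $A$ to $A'$. Such an isometry is a signed permutation.

The total number $\mathcal N$ of functions thus satisfies

$$\mathcal N^{K^2}\ge\frac{2^{n(n-1)/2-1}}{2^n\,n!},$$

which is the claim. ∎

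## Appendix B. Most energies are good

*The real numbers which are not $n$-good have measure at most $N^{-n}$.*

The argument is classical and goes back to Mahler [18]. For an integer polynomial $F$ of degree $d$ and Mahler measure $\mathcal M(F)$, put $H(F)=N^d\mathcal M(F)$. This size is multiplicative, and the coefficients of $F$ have modulus at most $2^d\mathcal M(F)\le H(F)$.

Let $F$ be irreducible, with $1\le d\le2n$, leading coefficient $a$ and roots $\alpha_i$. The resultant $a^{d-1}\prod F'(\alpha_i)$ is a nonzero integer, and $|F'(\alpha_i)|\le H\max(1,|\alpha_i|)^{d-1}$. Hence $|F'(\alpha_i)|\ge H^{2-2d}$ for every $i$.

If $\alpha$ is the root nearest to $x$, then $|x-\alpha_i|\ge|\alpha-\alpha_i|/2$ for all $i$. It follows that

$$|F(x)|\ge2^{1-d}|F'(\alpha)|\,|x-\alpha|\ge H^{-4n}|x-\alpha| .$$

So the set where $|F(x)|<H^{-12n}$ has measure at most $4nH^{-8n}$.

Every such $F$ has $H\ge N$. For $2^{j+1}>N$, at most $2^{4nj}$ of them have $2^j\le H<2^{j+1}$. The union of all these sets therefore has measure at most

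$$4n\sum_{2^{j+1}>N}2^{-4nj}\le N^{-n}.$$

Outside this union, factorization gives $|R(x)|\ge H(R)^{-12n}$ for every nonzero integer polynomial $R$ of degree at most $2n$. If $|R|\le N^{3n}$ on the unit circle, then $H(R)\le N^{5n}$, and Eq. (6) follows. ∎
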